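Claude

*Autonomous unpublished manuscript*

UDC 513.88+519.3

MATHEMATICS

# EXISTENCE OF CONSTRAINED MINIMA AND REFLEXIVITY: A PROOF WITHOUT JAMES'S THEOREM

**Abstract.** Polyak showed that a lower semicontinuous quasiconvex functional attains its minimum on every nonempty closed bounded convex subset of a reflexive space. He also showed the converse: a real Banach space is reflexive if one functional with bounded convex sublevel sets, Lipschitz on bounded sets, attains all these minima. The converse rested on James's theorem. We prove it by a direct construction that uses only the Hahn–Banach theorem and completeness.

Throughout, $E$ is a real Banach space, regarded as a closed subspace of $E^{**}$, and $f:E\to\mathbb R$ is lower semicontinuous. Constraint sets are nonempty. We write $S_\lambda=\{x:f(x)\le\lambda\}$, and $(c,x)$ for the value of a linear functional $c$ at $x$.

Theorems are numbered as in Polyak's note [1]. We take its main result to be the existence criterion formed by Theorems 1–3. The simplification offered here concerns Theorem 3, the only part of the criterion that depended on a deep result. Theorems 1 and 2 and the convergence Theorems 4 and 5 are also proved in full, by standard arguments for which no novelty is claimed. Theorems 6–11 of [1] are not considered.

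Call $f$ **quasiconvex** if
$$f[(x+y)/2]\le\max\{f(x),f(y)\}\qquad(x,y\in E),$$
and **strictly quasiconvex** if the inequality is strict whenever $x\ne y$.

**Theorem 1.** *If $f$ is quasiconvex, then it is lower semicontinuous in the weak topology.*

**Proof.** Each $S_\lambda$ is closed and contains the midpoint of any two of its points, so it is convex. By the separation theorem it is an intersection of closed half-spaces, hence weakly closed. ∎

**Corollary.** *Let $E$ be reflexive, $f$ quasiconvex, and $Q$ closed, bounded and convex. Then $f$ has a minimum point on $Q$, and each minimizing sequence has a subsequence converging weakly to such a point.*

**Proof.** Let $x_n\in Q$ be a minimizing sequence. The functional $p(c)=\limsup_n(c,x_n)$ is sublinear on $E^*$ and bounded on the unit ball. For each $c_0\in E^*$, the Hahn–Banach theorem gives $x\in E^{**}=E$ with
$$(c,x)\le p(c)\quad(c\in E^*),\qquad (c_0,x)=p(c_0).\tag{1}$$
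By separation, $x$ lies in every closed convex set that contains all but finitely many $x_n$. In particular $x\in Q\cap S_\lambda$ for every $\lambda>\inf_Qf$, so $x$ is a minimum point.

If the same $x$ is obtained for all $c_0$, then (1), applied to $c_0$ and $-c_0$, shows that $x_n\to x$ weakly. This can be arranged by passing to a subsequence. Choose countably many functionals $c_j$ separating the points of the closed linear span $Y$ of the $x_n$, and a diagonal subsequence along which every $(c_j,x_n)$ converges. For this subsequence, any $x$ in (1) lies in $Y$ and satisfies $(c_j,x)=\lim_n(c_j,x_n)$, so it is unique. ∎

This proof combines Banach's construction of generalized limits with the usual diagonal argument for Šmulian's theorem.

**Theorem 2.** *Let $E$ be reflexive. A strictly quasiconvex $f$ has exactly one minimum point on each closed bounded convex set, and all minimizing sequences converge weakly to it. Conversely, if $f$ is continuous on segments and has exactly one minimum point on each segment, then it is strictly quasiconvex.*

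**Proof.** The midpoint of two distinct minimum points would give a smaller value. Hence all the points $x$ in (1) coincide, which gives the first assertion.

For the converse, let $x\neq y$ and $g(t)=f(x+t(y-x))$, and suppose that $g(1/2)\ge\max\{g(0),g(1)\}$. By uniqueness, the minimum points $s$ of $g$ on $[0,1/2]$ and $t$ on $[1/2,1]$ differ from $1/2$. By symmetry assume $g(s)\ge g(t)$. By continuity there is a first $r\in[1/2,t]$ with $g(r)=g(s)$. Then both $s$ and $r$ minimize $g$ on $[s,r]$, a contradiction. ∎

The continuity assumption in the converse is absent from [1], but without it the assertion is false. On $\mathbb R$ put $f(x)=e^x$ for $x\ne0$ and $f(0)=0$. This function is lower semicontinuous and injective, so it has exactly one minimum point on each segment. Yet $f(-1)>\max\{f(-2),f(0)\}$.

We turn to the necessity of reflexivity. We need the following lemma of Bishop and Phelps [2]. Its classical proof is included so that no part of the work is left to a reference.

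**Lemma.** *Let $P$ be a nonempty closed bounded convex subset of a real Banach space $X$. The functionals that attain their maximum on $P$ are dense in $X^*$.*

**Proof.** Fix $w\in X^*$ and $\varepsilon>0$. For $a\in P$ put
$$T(a)=\{b\in P:(w,b-a)\ge\varepsilon\|b-a\|\}.$$
This set is closed and contains $a$, and $b\in T(a)$ implies $T(b)\subset T(a)$. Starting from any $a_0\in P$, choose $a_{n+1}\in T(a_n)$ with $(w,a_{n+1})>\sup_{T(a_n)}w-2^{-n}$. Then $\varepsilon\|b-a_{n+1}\|<2^{-n}$ for all $b\in T(a_{n+1})$. So the nested sets $T(a_n)$ have exactly one common point $c$, and $T(c)=\{c\}$.

It follows that $(w,h)\le\varepsilon\|h\|$ on the convex cone $C=\{t(b-c):t\ge0,\ b\in P\}$. Therefore
$$q(v)=\inf_{h\in C}\,[\varepsilon\|v+h\|-(w,h)]$$
is finite and sublinear on $X$. Take a linear $u\le q$. Since $q(v)\le\varepsilon\|v\|$, we have $\|u\|\le\varepsilon$. Since $q(-h)\le-(w,h)$ for $h\in C$, we have $w-u\le0$ on $C$. Thus $w-u$ attains its maximum on $P$ at $c$. ∎

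**Theorem 3.** *Suppose that some functional $f$ on $E$ has the following properties:*

a) *it has a minimum point on each closed bounded convex set;*

b) *it is Lipschitz on bounded sets;*

c) *for each $x_0$ the set $\{x:f(x)\le f(x_0)\}$ is convex and bounded.*

*Then $E$ is reflexive.*

**Proof.** Suppose that $E\ne E^{**}$. We construct a closed bounded convex set $Q$ on which $f$ has no minimum.

By c), $f$ is not constant. After a translation we may assume that $f(0)<\lambda=f(x_0)$ for some $x_0$. The set $S=S_\lambda$ is closed, bounded and convex, and contains a ball about $0$. The same is therefore true of
$$P=\{b\in E^*:(b,x)\le1\ \text{ for all }x\in S\}.$$
Since $E^{**}\setminus E$ is open and nonempty, the Lemma with $X=E^*$ gives $z\in E^{**}\setminus E$ that attains its maximum on $P$, say at $c$. This maximum is positive, so after rescaling $z$ we have
$$(z,c)=1,\qquad (z,b)\le1\quad(b\in P).$$
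Put $d=\operatorname{dist}(z,E)>0$. We use two properties of $z$.

(i) *Given $b_1,\dots,b_m\in E^*$, there is $x\in S$ for which all $(b_i,x)$ are as close as we please to $(z,b_i)$.* Otherwise, separation in $\mathbb R^m$ gives a linear combination $b$ of the $b_i$ and a number $t$ with $0\le\sup_Sb<t<(z,b)$. Then $b/t\in P$ and $(z,b/t)>1$, which is impossible.

(ii) *Given $y_1,\dots,y_m\in E$, $m\ge0$, there is $b\in E^*$ vanishing at these points with $(z,b)=1$ and $\|b\|\le2/d$.* Let $N\subset E^*$ consist of the functionals vanishing at all the $y_i$, and let $z'\in E^{**}$ be a norm-preserving extension of $z|_N$. Since $z-z'$ vanishes on $N$, it is a linear combination of the $y_i$. Hence $\|z|_N\|=\|z'\|\ge d$, which gives the required $b$.

Now choose $b_1,y_1,b_2,y_2,\dots$ in turn. Take $b_k$ from (ii), applied to $y_1,\dots,y_{k-1}$. Since $z$ equals $1$ at each of $c,b_1,\dots,b_k$, property (i) gives $x_k\in S$ such that all these functionals exceed $1+1/k$ at the point $y_k=(1+2/k)x_k$.

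Let $Q$ be the closed convex hull of the $y_k$. It is bounded, because $Q\subset3S$. We claim that
$$(c,x)-1\ \ge\ \frac{1-(b_n,x)}{n}\qquad(x\in Q,\ n=1,2,\dots).\tag{2}$$
Both sides are continuous and affine in $x$, so it suffices to take $x=y_k$. The left side then exceeds $1/k$. The right side is negative if $n\le k$, and equals $1/n<1/k$ if $n>k$. This proves (2).

The $b_n$ are bounded in norm and eventually vanish at each $y_k$, so $(b_n,x)\to0$ for every $x\in Q$. Taking $n$ large in (2), we get $(c,x)>1$. But $c\le1$ on $S$. Thus $Q$ does not meet $S$, that is, $f>\lambda$ everywhere on $Q$.

On the other hand, $f(x_k)\le\lambda$ and $\|y_k-x_k\|\to0$, so b) gives $\limsup_kf(y_k)\le\lambda$. Hence $\inf_Qf=\lambda$, and this infimum is not attained, contrary to a). ∎

The proof uses c) for only one non-minimal level, and in place of b) it needs only uniform continuity on bounded sets.

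The argument in [1] shows that every linear functional attains its minimum on $S$, renorms $E$ by means of $S-S$, and then invokes James's theorem [3]. The related converses in [4] also rely on that theorem. Simpler proofs of it are given in [5, 6]; see [7] for a survey and exposition. The shortest earlier route to Theorem 3 that we know passes to separable subspaces by the Eberlein–Šmulian theorem and obtains the separable case of James's theorem from Simons's inequality [8]. The proof above needs none of these three results, no renorming and no weak compactness.

Its ingredients are classical. Property (i) is the Helly–Goldstine argument. The alternating choice of $b_k$ and $y_k$ is the construction of James [9] and of D. P. and V. D. Milman; see also [10]. Deriving reflexivity from the Bishop–Phelps theorem is a familiar device when the dual norm is Fréchet differentiable [11]. Our contribution is to start the alternating construction from a point $z$ that supports $P$, and to push the resulting points just outside $S$, so that the single inequality (2) finishes the proof. We have not found this argument in the literature.

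We next consider convergence in norm. Call $f$ **uniformly quasiconvex** if
$$f[(x+y)/2]\le\max\{f(x),f(y)\}-\delta(\|x-y\|)\qquad(x,y\in E),$$
where $\delta(0)=0$ and $\delta(\tau)>0$ for $\tau>0$. Monotonicity of $\delta$ is not assumed.

**Theorem 4.** *Let $f$ be uniformly quasiconvex, let $Q$ be closed and convex, and let $m=\inf_Qf>-\infty$. Then $f$ has exactly one minimum point on $Q$, and all minimizing sequences converge to it in norm.*

**Proof.** For $\tau>0$, the convex set $Q\cap S_{m+\delta(\tau)/2}$ contains no two points at distance exactly $\tau$, since at their midpoint $f<m$. By convexity its diameter is at most $\tau$. Hence there is at most one minimum point, and every minimizing sequence is Cauchy. Its limit is a minimum point by lower semicontinuity. ∎

Call $f$ **strongly convex** with constant $\gamma>0$ if
$$f[(x+y)/2]\le\tfrac12f(x)+\tfrac12f(y)-\tfrac14\gamma\|x-y\|^2\qquad(x,y\in E).$$

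**Theorem 5.** *A strongly convex $f$ is bounded below and has bounded sublevel sets. On each closed convex $Q$ it has exactly one minimum point $x^*$, all minimizing sequences converge to $x^*$ in norm, and $f(x)-f(x^*)\ge\gamma\|x-x^*\|^2$ for $x\in Q$.*

**Proof.** Fix $a$ and put $h(v)=f(a+v)-f(a)-\gamma\|v\|^2$. Strong convexity says that $h(v)\ge2h(v/2)$, whence
$$h(v)\ge2^kh(2^{-k}v)\qquad(k\ge0).\tag{3}$$
Take $a=0$. By lower semicontinuity, $h\ge-1$ on some ball $\|v\|\le r$. The least $k\geq0$ with $2^{-k}\|v\|\le r$ satisfies $2^k\le1+2\|v\|/r$, so
$$f(v)\ge f(0)+\gamma\|v\|^2-2\|v\|/r-1.$$
This gives both boundedness assertions, and Theorem 4 applies with $\delta(\tau)=\gamma\tau^2/4$. Finally, take $a=x^*$ and $v=x-x^*$ with $x\in Q$. Then (3) gives $h(v)\ge-2^{-k}\gamma\|v\|^2$ for every $k$, so $h(v)\ge0$. ∎

We close with the problem of best approximation, $f(x)=\|x\|$. Here Theorem 3 gives the known fact that every nonreflexive Banach space contains a closed bounded convex set with no point nearest to the origin. In $\ell_1$ the construction is explicit: take $c=(1,1,\dots)$, let $b_n$ be the indicator of $\{n,n+1,\dots\}$, and put $y_k=(1+2/k)e_k$.

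In this example $c$ attains its norm, which shows why the proof can be short and why it does not reprove James's theorem. That theorem must produce a hyperplane without a nearest point, whereas Theorem 3 allows any closed bounded convex set.
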